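# Moreau–Rockafellar-type qualification conditions for the max function: a classification in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which qualification conditions, verified on each function separately, guarantee the exact formula for the subdifferential of the maximum of finitely many proper lower semicontinuous convex functions on Banach spaces. "Separately" means that the formula must persist when each function is composed with its own surjective operator from a common Banach space. We attach a family of sequence spaces to each effective domain. A condition on the domains is valid if and only if these spaces avoid a certain system of inclusions, and the common point is quasi-relatively interior to all the domains or quasi-interior to all but one. In Hilbert spaces, this forces all the domains but one to have interior points in a closed affine hull of finite codimension. In reflexive Lebesgue spaces with distinct exponents, any finite number of domains containing nondegenerate order intervals is allowed. The criterion cannot be reduced to proper subfamilies. We also treat the formula involving the normal cone to the common domain and, at a prescribed point, conditions on the functions themselves.

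**Key words.** max function, subdifferential calculus rules, qualification conditions, quasi-relative interior, strong CHIP

**AMS subject classifications.** 46N10, 49J52, 52A41, 90C25

## 1. Introduction

We study the conditions under which the maximum

$$f:=\max_{k\in T}f_k,\qquad T:=\{1,\dots,p\},\quad p\ge2,$$

of proper lower semicontinuous (lsc) convex functions on a Banach space satisfies

$$\partial f(x)=\operatorname{co}\Big\{\bigcup_{k\in T(x)}\partial f_k(x)\Big\}+\sum_{k\in T}\mathrm N_{\operatorname{dom}f_k}(x),\tag{1}$$

where $T(x)$ is the set of active indices. We also consider the weaker formula

$$\partial f(x)=\operatorname{co}\Big\{\bigcup_{k\in T(x)}\partial f_k(x)\Big\}+\mathrm N_{\operatorname{dom}f}(x),\tag{2}$$

the sum rule, and the strong conical hull intersection property (strong CHIP) of the domains:

$$\partial\Big(\sum_{k\in T}f_k\Big)(x)=\sum_{k\in T}\partial f_k(x),\tag{3}$$

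$$\mathrm N_{\operatorname{dom}f}(x)=\sum_{k\in T}\mathrm N_{\operatorname{dom}f_k}(x).\tag{4}$$

Correa, Hantoute, and López-Cerdá [9] obtain (1) in two situations. In $\mathbb R^n$, the relative interiors of the domains must meet [9, Proposition 4]. In a locally convex space, all the functions but one must be continuous at a point of $\operatorname{dom}f$ [9, Corollary 10], a result due to Volle [22]. The main theorems of [9] impose such hypotheses on the active functions only, and give (2) or a variant of it.

Once a common point is chosen, both hypotheses are tested on one function at a time. This raises three questions. Is a single exceptional function the most that can be allowed in infinite dimensions? Can some generalized relative interior restore the symmetric finite-dimensional condition? Which other conditions of this kind exist?

To make these questions precise, let $C_k\subset X_k$ be effective domains containing the origin. A *position* is a Banach space $X$ together with surjective operators $A_k:X\to X_k$. Interior, relative interior, and quasi-relative interior points are preserved under preimages by such operators. Hence, if a condition of the above kind holds for the $C_k$ at the origin, it holds for the sets $A_k^{-1}(C_k)$ in every position. We therefore ask which families $(C_k)$ give (1) in every position.

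The answer involves bounded sequences of almost normal functionals of $C_k$, which we call *singular*. Each of them maps $X_k$ onto a sequence space $R_k$, its *type*. The family $(C_k)$ is *resonant* if, for some $J\subset T$ with at least two elements, types can be chosen so that

$$R_k\subset\sum_{j\in J\setminus\{k\}}R_j\quad\text{for all }k\in J.\tag{5}$$

We prove in Theorem 7 that (1) holds in every position, for all lsc convex functions with the prescribed domains, if and only if the family is not resonant and

$$0\in\operatorname{qri}C_k\ \text{ for all }k,\qquad\text{or}\qquad0\in\operatorname{qi}C_k\ \text{ for all }k\text{ but at most one}.\tag{6}$$

Here qri and qi are the quasi-relative interior and the quasi-interior. The same criterion governs (3). It has the following consequences.

- In finite dimensions there are no singular sequences, and (6) consists exactly of the two hypotheses used in [9].
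- In Hilbert spaces, all the domains but one must have interior points in a closed affine hull of finite codimension. Up to reordering, three conditions result (Corollary 11).
- A notion of relative interior that is preserved by translations and by the above preimages, and that validates the symmetric condition, must be empty for every domain without such interior points (Corollary 12).
- In Banach spaces the limit of one exception disappears. For pointwise bounds in reflexive spaces $L^{r_1},\dots,L^{r_p}$ with distinct exponents, a point satisfying the bounds strictly almost everywhere suffices in every position (Corollary 13). This leads to KKT conditions (Corollary 14).
- For every $p\ge3$ there are $p$ domains that violate the criterion although any $p-1$ of them satisfy it (Proposition 9).

Theorem 8 gives the classification for (2). Theorem 16 classifies the conditions on the functions themselves that give (1) and (4) at a prescribed point. It covers polyhedral as well as interiority assumptions.

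The closest earlier result that we know concerns subspaces. González and Onieva [13], dualizing a theorem of Rosenthal [20], characterized the pairs of Banach spaces without a common infinite-dimensional quotient by the closedness of sums of kernels. This corresponds to $p=2$ and $C_1=C_2=\{0\}$, and it suggested the notion of resonance. The search for maximal hypotheses imposed separately on convex sets goes back to Klee's work on separation [16].

The quasi-relative interior was introduced by Borwein and Lewis [4] for finite-dimensional couplings; see also [3]. Other calculus rules assume a normal compactness property of all the sets but one [17], or use hypotheses on the data taken jointly [2, 10, 18]. Ernst and Théra [11] proved a necessity result for a joint interiority condition. Qualification-free formulas use approximate subdifferentials [7] or, in finite dimensions, restrictions of the data [21].

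Our criterion implies the joint condition of Attouch and Brezis [2]. It says exactly when that condition can be guaranteed without knowing the position. The classification does not cover infinite index sets, functions that are not lsc, or hypotheses that are lost when dummy variables are added, such as finite dimensionality of a domain.

Section 2 fixes the notation, and section 3 relates singular sequences to positions. Section 4 contains the classification of conditions on the domains. Section 5 specializes it to classical spaces and derives optimality conditions. Section 6 deals with conditions on the functions.

## 2. Notation

All spaces are real Banach spaces, operators are linear and bounded, and $B_X$ is the closed unit ball of $X$. We write $\Gamma_0(X)$ for the set of proper lsc convex functions on $X$. The indicator function, support function, normal cone, and annihilator of a convex set $C$ are $\mathrm I_C$, $\sigma_C$, $\mathrm N_C$, and $C^\perp$, and $\operatorname{cone}C:=\mathbb R_+C$.

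We put $T(x):=\{k\in T\mid f_k(x)=f(x)\}$ for $x\in\operatorname{dom}f$. Active sets, subdifferentials, and normal cones are empty outside the corresponding domains, and $\emptyset+C=\operatorname{co}\emptyset=\emptyset$. The inclusion "$\supset$" always holds in (1)–(4), and (1) implies (2).

The relative interior $\operatorname{ri}C$ is the interior of $C$ in $\operatorname{aff}C$ if this affine hull is closed, and is empty otherwise. A point $x\in C$ belongs to $\operatorname{qri}C$ if $\mathrm N_C(x)$ is a linear subspace or, equivalently, if the closure of $\operatorname{cone}(C-x)$ is one. It belongs to $\operatorname{qi}C$ if $\mathrm N_C(x)=\{0\}$. When $\operatorname{ri}C\neq\emptyset$, we have $\operatorname{qri}C=\operatorname{ri}C$ [10, Theorem 2.9].

We call $C$ *cofinite* if $\operatorname{ri}C\ne\emptyset$ and $\operatorname{aff}C$ has finite codimension. For closed convex sets, this is the compactly epi-Lipschitzian property [5].

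A *domain* is a set $C=\operatorname{dom}\varphi$ with $\varphi\in\Gamma_0(X)$. If $0\in C$, a *generator* of $C$ is a bounded closed convex set $S$ with
$$0\in S\subset C\subset\operatorname{cone}S.$$

Throughout, $C_k=\operatorname{dom}\varphi_k\subset X_k$, $k\in T$, are domains containing $0$. We put
$$\psi_k:=\max\{\varphi_k-\varphi_k(0)-1,\,0\},\qquad S_k:=\{z\in B_{X_k}\mid\psi_k(z)=0\}.$$
Then $\psi_k\in\Gamma_0(X_k)$ has domain $C_k$, and $S_k$ is a generator of $C_k$.

Let $P:=\prod_kX_k$. We regard a position as an operator $A=(A_k):X\to P$ with surjective components, so that $A^*u=\sum_kA_k^*u_k$. Each $A_k^*$ is bounded below and has range $(\ker A_k)^\perp$. Consequently, for every proper convex function $\varphi$ on $X_k$,

$$\partial(\varphi\circ A_k)(x)=A_k^*\partial\varphi(A_kx).\tag{7}$$

We associate with the position the cone
$$W_A:=\operatorname{cone}\Big(\prod_kC_k-A(X)\Big)\subset P.$$

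We shall use the Attouch–Brezis theorem [2]: if $F,G\in\Gamma_0(E)$, where $E$ is a Banach space, and $\operatorname{cone}(\operatorname{dom}F-\operatorname{dom}G)$ is a closed linear subspace, then $\partial(F+G)=\partial F+\partial G$.

## 3. First results on singular sequences

This section shows that a failure of the Attouch–Brezis condition produces the inclusions (5), unless it is caused by a single tuple of normals. It also shows that (5) produces positions in which the calculus fails.

**Definition 1.** Let $C\subset X$ be a domain containing $0$. A sequence $(v^m)\subset X^*$ is *singular* for $C$ if

(i) it is bounded, and there is a bounded sequence $(z_m)\subset X$ with $v^m(z_n)=\delta_{mn}$;

(ii) $\sigma_K(v^m)\to0$ for every nonempty bounded closed convex set $K\subset C$.

Its *type* is the sequence space $R:=\{(v^m(z))_m\mid z\in X\}$. The family $(C_k)_{k\in T}$ is *resonant* if there are $J\subset T$ with $|J|\ge2$ and singular sequences for the $C_k$, $k\in J$, whose types satisfy (5).

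By (i), we have $\ell_1\subset R\subset\ell_\infty$, and the mutual distances of the $v^m$ are bounded away from zero. By (ii), $v^m\to0$ pointwise on $C$. Singularity and (5) are preserved on passing to a common subsequence. Two domains are resonant exactly when they have a type in common.

**Lemma 2.** *Let $S$ be a generator of $C$, and let $(v^m)$ be bounded with $\sigma_S(v^m)\to0$.*

(a) *If $v^m\to0$ pointwise on $C$, then* (ii) *holds.*

(b) *If $0\in\operatorname{qri}C$, then $v^m\to0$ pointwise on $Y:=\overline{\operatorname{span}}\,C$, and so* (ii) *holds.*

*Proof.* (a) The closed sets $nS$, $n\ge1$, cover $K$. Since $K$ is bounded and convex, Baire's theorem gives $n$, $z\in K$, and $\lambda\in(0,1)$ such that $(1-\lambda)z+\lambda K\subset nS$. Hence
$$\lambda v^m(z)\le\lambda\sigma_K(v^m)\le n\sigma_S(v^m)-(1-\lambda)v^m(z),$$
and both bounds tend to zero.

(b) We have $\limsup_mv^m(z)\le0$ on $\operatorname{cone}S$, which is dense in $Y$. By boundedness, this inequality holds on all of $Y$. It remains to apply it to $z$ and $-z$. ∎

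The next lemma is a version of the usual selection of biorthogonal sequences.

**Lemma 3.** *Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and let $U_m\in\mathcal U$ for $m\ge1$. For $k$ in a finite set $J$, let $\zeta_k\in X_k$, and let $(u_k^n)_n\subset X_k^*$ be bounded, with*
$$w^*\text{-}\lim_{\mathcal U}u_k^n=0,\qquad\lim_{\mathcal U}\|u_k^n\|>0.$$
*Then there are increasing indices $n_m\in U_m$ and sequences $(v_k^m)_m$ satisfying* (i) *such that $v_k^m(\zeta_k)=0$ and $\|v_k^m-u_k^{n_m}\|\to0$.*

*Proof.* Take $\delta>0$ with $2\delta<\lim_{\mathcal U}\|u_k^n\|$ for all $k\in J$. We argue by induction, simultaneously for all $k$, and omit this index. Suppose that $v^i$ and $z_i$ have been chosen for $i<m$.

Let $\pi$ be a bounded projection onto $\operatorname{span}\{\zeta,z_1,\dots,z_{m-1}\}$, and put $w^n:=u^n-u^n\circ\pi$. Then $w^n$ vanishes on this subspace, and $\lim_{\mathcal U}\|w^n-u^n\|=0$.

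Let $L:=\bigcap_{i<m}\ker v^i$. We have $\|w^n|_L\|=\|w^n-g^n\|$ for a bounded sequence $(g^n)$ in $\operatorname{span}\{v^i\mid i<m\}$. This sequence has a norm limit $g$ along $\mathcal U$. Since $w^n-g^n$ tends weak* to $-g$ along $\mathcal U$, we get $\|g\|\le\lim_{\mathcal U}\|w^n|_L\|$. Therefore
$$2\delta<\lim_{\mathcal U}\|w^n\|\le2\lim_{\mathcal U}\|w^n|_L\|.$$

We can thus choose $n_m\in U_m$, larger than the preceding indices, such that $\|w^{n_m}-u^{n_m}\|\le1/m$ and $\|w^{n_m}|_L\|>\delta$ for all $k\in J$. Put $v^m:=w^{n_m}$, and take $z_m\in L$ with $v^m(z_m)=1$ and $\|z_m\|\le1/\delta$. ∎

**Proposition 4.** *Let $A$ be a position such that*

$$u\in\prod_k\mathrm N_{C_k}(0),\quad A^*u=0\qquad\Longrightarrow\qquad u\in\prod_kC_k^\perp.\tag{8}$$

*Suppose that $W_A$ is not a closed linear subspace, and let $\zeta_k\in X_k$, $k\in T$. Then there are $J\subset T$ with $|J|\ge2$ and sequences $(v_k^m)_m$, $k\in J$, satisfying* (i) *and*

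$$v_k^m(\zeta_k)=0,\qquad\sigma_{S_k}(v_k^m)\to0,\qquad\sum_m\Big\|\sum_{k\in J}A_k^*v_k^m\Big\|<\infty.\tag{9}$$

*Moreover, the spaces $R_k:=\{(v_k^m(z))_m\mid z\in X_k\}$ satisfy* (5).

*Proof.* Put $L:=\overline{\operatorname{span}}\,W_A$ and $V:=\prod_kS_k-A(B_X)\subset W_A$.

We first check that $\overline V$ is not a neighborhood of $0$ in $L$. If $2rB_L\subset\overline V$ with $r>0$, every $z\in rB_L$ has the form $(w+z')/2$ with $w\in V$ and $z'\in rB_L$. Iteration gives $z=\sum_{i\ge1}2^{-i}w_i$ with $w_i\in V$. This sum belongs to $V$, because the $S_k$ and $B_X$ are bounded, complete, and convex. Then $W_A=L$, contrary to the assumption.

By separation and the Hahn–Banach theorem, there are $u^n\in P^*$ with $\|u^n\|=\|u^n|_L\|=1$ and
$$\sigma_V(u^n)=\sum_k\sigma_{S_k}(u_k^n)+\|A^*u^n\|\to0.$$
All the terms here are nonnegative. Hence the weak* limit $u$ of $(u^n)$ along a free ultrafilter $\mathcal U$ satisfies the premise of (8), and so it vanishes on $L$. We replace $u^n$ by $u^n-u$. This leaves $\sigma_V(u^n)$ unchanged, makes the weak* limit zero, and gives $1\le\|u^n\|\le2$.

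The set $J:=\{k\mid\lim_{\mathcal U}\|u_k^n\|>0\}$ is nonempty, and
$$\lim_{\mathcal U}\Big\|\sum_{k\in J}A_k^*u_k^n\Big\|=0.$$
Since each $A_k^*$ is bounded below, $|J|\ge2$. Apply Lemma 3 with $U_m$ the set of indices for which the last norm is less than $1/m$. A subsequence of the resulting sequences satisfies (9).

Finally, let $k\in J$ and $z\in X_k$, and choose $x$ with $A_kx=z$. Then
$$v_k^m(z)=\Big(\sum_{j\in J}A_j^*v_j^m\Big)(x)-\sum_{j\in J\setminus\{k\}}v_j^m(A_jx).$$
The first term on the right defines an element of $\ell_1$, and $\ell_1$ is contained in each $R_j$. This proves (5). ∎

We record the following standard consequence of the Attouch–Brezis theorem.

**Proposition 5.** *Suppose that $W_A$ is a closed linear subspace. If $f_k\in\Gamma_0(X)$ and $\operatorname{dom}f_k=A_k^{-1}(C_k)$ for all $k$, then* (1), (3), *and* (4) *hold at every $x\in X$.*

*Proof.* Let $D:=\prod_k\operatorname{dom}f_k$, and let $\Delta$ be the diagonal of $X^p$. Then $\operatorname{cone}(D-\Delta)$ is the preimage of $W_A$ under $(y_k)\mapsto(A_ky_k)$, so it is a closed linear subspace. The Attouch–Brezis theorem for $y\mapsto\sum_kf_k(y_k)$ and $\mathrm I_\Delta$ gives (3).

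Fix $x\in\operatorname{dom}f$. The function $\max\{f_k-f_k(x)-1,0\}$ vanishes near $x$ on each segment of $\operatorname{dom}f_k$ issuing from $x$. Its subdifferential at $x$ is therefore $\mathrm N_{\operatorname{dom}f_k}(x)$. Likewise, the sum of these functions has subdifferential $\mathrm N_{\operatorname{dom}f}(x)$ at $x$. Applying (3) to them yields (4).

Now let $x^*\in\partial f(x)$ and $F(y):=\max_kf_k(y_k)$. The same theorem provides $(x_k^*)\in\partial F(x,\dots,x)$ with $\sum_kx_k^*=x^*$. By separation in $\mathbb R^p$, there are $\lambda_k\ge0$ with sum one such that
$$\sum_k\lambda_k\big(f_k(y_k)-f(x)\big)\ge\sum_kx_k^*(y_k-x)\quad\text{for all }y\in D.$$
Taking $y=(x,\dots,x)$ shows that $\lambda_k=0$ for $k\notin T(x)$. Varying one coordinate at a time gives $x_k^*\in\lambda_k\partial f_k(x)$ if $\lambda_k>0$, and $x_k^*\in\mathrm N_{\operatorname{dom}f_k}(x)$ if $\lambda_k=0$. Thus (1) holds. ∎

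**Proposition 6.** *Suppose that $(C_k)$ is resonant.*

(a) *There are a position $A$ and a functional $s\in X^*\setminus A^*(P^*)$ that vanishes on $A^{-1}(\prod_kC_k)$. In this position, for any proper convex functions $g_k$ with domains $C_k$, the functions $f_k:=g_k\circ A_k$ violate each of* (1), (3), *and* (4) *wherever its left-hand side is nonempty.*

(b) *For every sequence $(w_n)\subset P^*$ there is a position $A$ such that all the functionals $w_n\circ A$ vanish on $A^{-1}(\prod_kC_k)$.*

*If all the $X_k$ are Hilbert spaces, $X$ can be taken to be a Hilbert space in both assertions.*

*Proof.* Take singular sequences satisfying (5). Put $v_k^m:=0$ for $k\notin J$, and $v^m:=(v_k^m)_k\in P^*$. After passing to a subsequence, we have $\sum_k\sigma_{S_k}(v_k^m)\le4^{-m}$. Hence

$$\sup_m4^mv^m(z)<\infty\quad\text{for every }z\in\prod_kC_k.\tag{10}$$

Let $(z_m)\subset P$ be bounded and biorthogonal to $(v^m)$. By (5), the closed subspace $Z:=\bigcap_m\ker v^m$ projects onto each factor $X_k$.

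(a) Let $X:=Z\times\ell_2\times\mathbb R$, and define
$$A(z,y,t):=z+\sum_m(-2)^{-m}(y_m+t)z_m,\qquad s(z,y,t):=t.$$
This is a position, since $Z\subset A(X)$. If $A(z,y,t)\in\prod_kC_k$, then (10) gives $(-1)^m(y_m+t)\le r2^{-m}$ for some $r$ and all $m$. As $y_m\to0$, it follows that $t=0$.

Suppose that $s=u\circ A$ with $u\in P^*$. Evaluation at the unit vectors of $\ell_2$ gives $u(z_m)=0$ for all $m$. Then $s(0,0,1)=0$, which is false.

By (7), the right-hand sides of (1), (3), and (4) lie in the linear subspace $A^*(P^*)$. The left-hand sides are invariant under translation by $s$, so they cannot lie in that subspace unless they are empty.

(b) We may suppose that $\|w_n\|\le1$. Let $(b_m)$ list each of the functionals $\pm w_n$ infinitely often. Put $X:=Z$ and
$$Az:=z+\varepsilon\sum_m2^{-m}b_m(z)z_m.$$
Surjective operators form an open set, so $A$ is a position for small $\varepsilon>0$. If $Az\in\prod_kC_k$, then (10) gives $\limsup_mb_m(z)\le0$. Thus $w_n(z)=0$ for every $n$. It follows that $Az=z$, and so $w_n(Az)=0$. ∎

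Part (b) is in the spirit of von Neumann's theorem on operator ranges with trivial intersection; see [12].

## 4. Qualification conditions on the effective domains

We can now prove the main result.

**Theorem 7.** *Let $C_k\subset X_k$, $k\in T$, be domains containing $0$ in arbitrary Banach spaces. The following assertions are equivalent.*

(a) *For every position $A$ and all $f_k\in\Gamma_0(X)$ with $\operatorname{dom}f_k=A_k^{-1}(C_k)$, formula* (1) *holds at every $x\in X$.*

(b) *The same is true of the sum rule* (3).

(c) *The cone $W_A$ is a closed linear subspace for every position $A$.*

(d) *The family $(C_k)$ is not resonant, and* (6) *holds.*

*Proof.* Proposition 5 shows that (c) implies (a) and (b).

Assume (d), and let $A$ be a position. Condition (8) is immediate under the first alternative in (6). Under the second, a tuple $u$ as in (8) has at most one nonzero component. That component also vanishes, because each $A_k^*$ is injective. So (8) holds in both cases.

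Suppose that $W_A$ is not a closed linear subspace, and take the sequences given by Proposition 4. By Lemma 2(b), $(v_k^m)_m$ is singular whenever $0\in\operatorname{qri}C_k$. If some $i\in J$ has $0\notin\operatorname{qri}C_i$, then $0\in\operatorname{qi}C_k$ for all $k\ne i$. In that case Lemma 2(b) shows that $v_k^m\to0$ weak* for $k\in J\setminus\{i\}$. By (9), $A_i^*v_i^m\to0$ weak*, and the surjectivity of $A_i$ gives $v_i^m\to0$ weak*. This sequence is then singular as well, by Lemma 2(a). Thus the family is resonant, a contradiction. This proves (c).

Finally, assume (a) or (b). Proposition 6(a) excludes resonance. Suppose that (6) fails. Then there are $i\ne j$ with $0\notin\operatorname{qri}C_i$ and $0\notin\operatorname{qi}C_j$. Choose $u_i\in\mathrm N_{C_i}(0)\setminus C_i^\perp$ and $u_j\in\mathrm N_{C_j}(0)\setminus\{0\}$. The space

$$X:=\{z\in P\mid u_i(z_i)+u_j(z_j)=0\},\tag{11}$$

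with the coordinate projections, is a position. Let $h:=-\sqrt{-u_i}$ on $\{u_i\le0\}$ and $h:=+\infty$ elsewhere, and define

$$f_i:=(\psi_i+h)\circ A_i,\qquad f_k:=\psi_k\circ A_k-1\quad(k\ne i).\tag{12}$$

These functions have the required domains. On $\operatorname{dom}f$, both terms in the equation in (11) are nonpositive, and hence zero. Therefore $h\circ A_i=0$ on $\operatorname{dom}f$, and the origin minimizes both $f$ and $\sum_kf_k$.

On the other hand, $T(0)=\{i\}$. Also $\partial f_i(0)=\emptyset$, since $\psi_i+h$ has slope $-\infty$ at $0$ in the direction of any $z\in S_i$ with $u_i(z)<0$. Thus (1), (2), and (3) all fail at $0$. ∎

*Remark 1.* Call a rule $Q$ an *interior notion* if it assigns a subset $Q(C)\subset C$ to every domain in every Banach space, commutes with translations, and satisfies $\Lambda^{-1}(Q(C))\subset Q(\Lambda^{-1}(C))$ for every surjective operator $\Lambda$. Examples are int, ri, qi, qri, and $Q(C)=C$. Given interior notions $Q_k$, Theorem 7 shows that the hypothesis
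$$\bigcap_kQ_k(\operatorname{dom}f_k)\ne\emptyset$$
always implies (1) if and only if (d) holds for all domains with $0\in Q_k(C_k)$.

For formula (2), exactly one further case appears. It is the relative interior condition of [9, Proposition 4], with no restriction on dimension or codimension.

**Theorem 8.** *Assertion* (a) *of Theorem 7 holds with* (2) *in place of* (1) *if and only if either* (d) *holds or $0\in\operatorname{ri}C_k$ for all $k\in T$.*

*Proof.* Condition (d) is sufficient by Theorem 7. Suppose that $0\in\operatorname{ri}C_k$ for all $k$. Consider the closed subspaces $Y_k:=A_k^{-1}(\operatorname{aff}C_k)$ and $Y:=\bigcap_kY_k$, which contain $\operatorname{dom}f$. The origin is interior to the domain of $f_k|_{Y_k}$, so this lsc convex function is continuous at $0$.

By Theorem 7, the restrictions $f_k|_Y$ satisfy (1), and hence (2), in $Y$. Moreover, every subgradient of $f_k|_Y$ extends to a subgradient of $f_k$. This follows from the Hahn–Banach theorem and the Moreau–Rockafellar sum rule for $f_k+\mathrm I_Y$ in $Y_k$. Given $x^*\in\partial f(x)$, we therefore find $y^*\in\operatorname{co}\{\bigcup_{k\in T(x)}\partial f_k(x)\}$ such that $(x^*-y^*)|_Y$ is normal to $\operatorname{dom}f$ at $x$. Then $x^*-y^*\in\mathrm N_{\operatorname{dom}f}(x)$, and (2) holds.

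Conversely, the proof of Theorem 7 shows that (2) can fail when (6) does. It remains to treat a resonant family with $0\notin\operatorname{ri}C_i$ for some $i$. We claim that there are $(w_n)\subset X_i^*$ and $h\in\Gamma_0(X_i)$, finite on $C_i$, such that
$$h=0\ \text{ on }\bigcap_n\ker w_n,\qquad\partial(\psi_i+h)(0)=\emptyset.$$
Given the claim, take the position of Proposition 6(b) for these functionals, and the functions (12). As before, $0\in\partial f(0)$, $T(0)=\{i\}$, and $\partial f_i(0)=\emptyset$. Hence (2) fails.

If $0\notin\operatorname{qri}C_i$, the function $h$ used in (12) proves the claim. Otherwise, $\operatorname{cone}S_i$ is dense in $E:=\overline{\operatorname{span}}\,C_i$, while $S_i$ is not a neighborhood of $0$ in $E$. We choose $w_n\in X_i^*$ and $y_n\in B_E\cap\operatorname{cone}S_i$ inductively. Take $\rho_n\ge1$ with $y_1,\dots,y_{n-1}\in\rho_nS_i$. By separation and scaling, there is $w_n$ with
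$$\sigma_{S_i}(w_n)\le2^{-n}/\rho_n,\qquad\|w_n|_E\|>n+\sum_{j<n}\|w_j\|.$$
By density, we can choose $y_n$ with $w_n(y_n)<-n-\sum_{j<n}\|w_j\|$. Define
$$h:=\sum_n\max\{w_n,-2^{-n}\}.$$
This function is convex, lsc, finite on $\operatorname{cone}S_i$, and zero on $\bigcap_n\ker w_n$. Since $w_j(y_n)\le2^{-j}$ for $j>n$, we have, for all small $t>0$,
$$(\psi_i+h)(ty_n)\le t\sum_{j\le n}w_j(y_n)+t\sum_{j>n}2^{-j}\le t(1-n).$$
A subgradient $u$ at $0$ would satisfy $u(y_n)\le1-n$ for every $n$. This is impossible, since $\|y_n\|\le1$. ∎

Subfamilies of every size are needed in the definition of resonance. The following construction uses spaces of James type [14], normed by means of Chanturia's modulus of variation [8].

**Proposition 9.** *For every $p\ge3$ there are closed convex sets $C_1,\dots,C_p$ in separable Banach spaces, with $0\in\operatorname{qi}C_k$, such that the whole family is resonant and no proper subfamily is.*

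*Proof.* For $z\in c_0$, let
$$\nu_n(z):=\sup\Big\{\sum_{i=1}^n|z_{m_i}-z_{m_{i-1}}|\ \Big|\ m_0\le\dots\le m_n\Big\}.$$
Put $n_l:=3^{l^2}$ and $q_l:=\nu_{n_l}/\sqrt{n_l}$ for $l\ge0$. For $k<p$, define
$$\|z\|_k:=\sup\{q_l(z)\mid l=0\ \text{ or }\ l\not\equiv k\pmod{p-1}\}.$$
Let $X_k$ be the closure of the finitely supported sequences in the Banach space $\{z\in c_0\mid\|z\|_k<\infty\}$. Let $X_p:=X_1+\dots+X_{p-1}$, normed by the infimum of $\sum_k\|z^k\|_k$ over all decompositions $z=\sum_kz^k$.

In all $p$ spaces, the finitely supported sequences are dense, $\|z\|_\infty\le\|z\|_k\le2\|z\|_{\ell_1}$, and the vectors $(1,\dots,1,0,\dots)$ have norm one. We set
$$C_k:=\{z\in X_k\mid z_m\le2^{-m}\text{ for all }m\}.$$
Then $0\in\operatorname{qi}C_k$. By Lemma 2, the coordinate functionals form a singular sequence of type $X_k$. Hence the whole family is resonant.

Next we show that

$$X_i\not\subset\sum_{j<p,\ j\ne i}X_j\quad\text{for every }i<p.\tag{13}$$

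Let $\zeta^l:=n_l^{-1/2}(1,0,1,\dots,0,1,0,0,\dots)$, with the last nonzero entry in place $n_l$. Then $q_{l'}(\zeta^l)=\min\{n_l,n_{l'}\}/\sqrt{n_ln_{l'}}$. As $l\to\infty$ with $l\equiv i\pmod{p-1}$, we get $\|\zeta^l\|_i\to0$. For these $l$, the norm of the sum space in (13) dominates $q_l$, and $q_l(\zeta^l)=1$. The closed graph theorem gives (13).

We now identify the types. Let $(v^n)$ be singular for $C_k$, and let $K:=\{z\in B_{X_k}\mid z\le0\}$. The number $\sigma_K(v^n)$ is the distance from $v^n$ to the cone of positive functionals, and it tends to zero. Testing on the vectors $(1,\dots,1,0,\dots)$ shows that every positive functional is given by a nonnegative element of $\ell_1$, with the same norm. Moreover, $(v^n)$ tends to zero on each unit vector, and its norms are bounded above and away from zero.

A gliding hump argument therefore gives a subsequence and $\gamma>0$ such that
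$$\sum_n\|\gamma^{-1}v^n-u^n\|\le\tfrac14,$$
where the $u^n$ are probability vectors supported in successive finite intervals $I_n$ that partition $\mathbb N$.

Let $Uz:=(u^n(z))_n$, and let $Ez$ be the sequence equal to $z_n$ on $I_n$. Neither operator increases any $\nu_n$; for $U$, this is Jensen's inequality. Both preserve finite supports. So they are contractions on $X_k$, and $UE$ is the identity. The operator $U'z:=(\gamma^{-1}v^n(z))_n$ acts on $X_k$ with $\|U'-U\|\le1/2$. Hence $U'E$ is invertible, and $U'(X_k)=X_k$. The selected subsequence thus has type $X_k$. The same argument applies to each of its subsequences.

Consequently, if (5) holds for some $J$, it holds with $R_k=X_k$ for all $k\in J$. By (13), we must have $p\in J$. If some $i<p$ were missing from $J$, then $X_i\subset X_p\subset\sum_{j\in J\setminus\{p\}}X_j$, again contradicting (13). Hence $J=T$. ∎

## 5. Qualification conditions in Hilbert and Lebesgue spaces

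We first describe when singular sequences exist.

**Lemma 10.** *Let $C\subset X$ be a domain containing $0$.*

(a) *If $C$ is cofinite, it has no singular sequence.*

(b) *If $C$ is not cofinite and $0\in\operatorname{qri}C$, it has a singular sequence.*

(c) *If $C$ is not cofinite and $X$ is a Hilbert space, it has a singular sequence of type $\ell_2$.*

*Proof.* Let $S\subset B_X$ be a generator of $C$, and let $Y:=\overline{\operatorname{span}}\,C$.

(a) Condition (ii), applied to a ball of $Y$ contained in $C$ and to its center, gives $\|v^m|_Y\|\to0$. So the distance from $v^m$ to the finite-dimensional space $Y^\perp$ tends to zero. A subsequence then converges in norm, contrary to (i).

(b) If $S$ is not a neighborhood of $0$ in $Y$, take $u^n$ with $\|u^n\|=\|u^n|_Y\|=1$ and $\sigma_S(u^n)\to0$. Otherwise $Y$ has infinite codimension, and we take a bounded sequence $(u^n)\subset Y^\perp$ with mutual distances at least one. In both cases, the weak* limit $u$ along a free ultrafilter $\mathcal U$ lies in $\mathrm N_C(0)=Y^\perp$, and $\lim_{\mathcal U}\|u^n-u\|>0$. Apply Lemma 3 to $(u^n-u)$, and then Lemma 2(b).

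(c) The argument is related to the characterization in [5]. Suppose that there are a finite-dimensional subspace $E$ and $c\in(0,1]$ with $\sigma_S\ge c\|\cdot\|$ on $E^\perp$. The orthogonal projection of the weakly compact set $S$ onto $E^\perp$ then contains $cB_{E^\perp}$. Hence $cB_X\subset S+2B_E$, and in particular $Y$ has finite codimension.

Project this inclusion onto $Y$. Since $B_E$ is compact, we obtain
$$cB_Y\subset S+F+\tfrac c2B_Y$$
for a finite set $F\subset\operatorname{span}S$. Write each element of $F$ as a difference of two elements of $\operatorname{cone}S$, and let $b$ be the sum of the subtracted terms. Then $F\subset rS-b$ for some $r>0$. Comparing support functions gives $\frac c2B_Y\subset(1+r)S-b$. Thus $C$ is cofinite, a contradiction.

We can therefore choose inductively an orthonormal sequence with $\sigma_S(v^m)\to0$. It is singular by Lemma 2(a), and its type is $\ell_2$. ∎

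**Corollary 11.** *Suppose that all the $X_k$ are Hilbert spaces. Then $(C_k)$ is resonant if and only if at least two of its members are not cofinite. The assertions of Theorem 7 hold if and only if, after reordering, one of the following is true:*

(I) *$0\in\operatorname{int}C_k$ for $k\ge2$.*

(II) *$0\in\operatorname{qri}C_1$, and $C_k$ is cofinite with $0\in\operatorname{ri}C_k$ for $k\ge2$.*

(III) *$0\in\operatorname{qi}C_1$, $C_2$ is cofinite, and $0\in\operatorname{int}C_k$ for $k\ge3$.*

*If none of them is true,* (1) *fails for suitable functions in a position where $X$ is a Hilbert space.*

*Proof.* The first statement follows from Lemma 10(a) and (c). For a nonresonant family, reorder so that $C_2,\dots,C_p$ are cofinite. For these sets, qri equals ri and qi equals int. The first alternative in (6) is then (II). The second is (I) or, after reordering, (III), according to the exceptional index. Conversely, each of (I)–(III) implies (d). The last statement follows from Proposition 6 and (11). ∎

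Condition (I) is that of [22] and [9, Corollary 10]. Condition (II) is of the partially finite kind studied in [4]. In (III), the domain exempted from (6) differs from the one allowed not to be cofinite.

**Corollary 12.** *Let $Q$ be an interior notion. Suppose that* (1) *holds everywhere for any two proper lsc convex functions on a Banach space with $Q(\operatorname{dom}f_1)\cap Q(\operatorname{dom}f_2)\ne\emptyset$. Then $Q(C)\subset\operatorname{ri}C$ for every domain $C$, and $Q(C)=\emptyset$ unless $C$ is cofinite.*

*Proof.* After a translation, let $0\in Q(C)$. By Remark 1, the pair $(C,C)$ satisfies (d). Hence $0\in\operatorname{qri}C$, and $C$ has no singular sequence. By Lemma 10(b), $C$ is cofinite, and so $0\in\operatorname{ri}C$. ∎

Outside Hilbert spaces, any finite number of domains may fail to be cofinite.

**Corollary 13.** *Let $X_k=L^{r_k}(\mu_k)$, where the measures are $\sigma$-finite and the exponents $r_k\in(1,\infty)$ are pairwise distinct. Suppose that, for each $k$, one of the following holds:*

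- *$C_k$ contains an order interval $[a,b]$ with $a,b\in X_k$ and $a<b$ almost everywhere;*
- *$X_k=\ell_{r_k}$;*
- *$r_k=2$.*

*Then $(C_k)$ is not resonant, even after finitely many cofinite domains are adjoined. In particular, the assertions of Theorem 7 hold if $0\in\operatorname{qri}C_k$ for all $k$.*

*Proof.* Let $(v^m)$ be singular for $C_k$, and let $r'$ be the exponent conjugate to $r_k$. Along a subsequence, $v^m$ converges weakly to some $v\in C_k^\perp$, and the norms of $w^m:=v^m-v$ are bounded away from zero.

A further subsequence of $(w^m)$ is equivalent to the unit vector basis of $\ell_{r'}$. In the last two cases this is the Bessaga–Pełczyński selection principle [1]. In the first case,
$$\sigma_{[a,b]}(w^m)=w^m\Big(\frac{a+b}2\Big)+\frac12\int|w^m|(b-a)\,d\mu_k\to0.$$
So a subsequence tends to zero almost everywhere. By the Kadec–Pełczyński argument [15], it has a subsequence that is a summable perturbation of a disjointly supported sequence, and the assertion follows.

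For this subsequence and all of its subsequences, $z\mapsto(w^m(z))_m$ maps $X_k$ onto $\ell_{r_k}$. Hence $R_k+\mathbb R\mathbf 1=\ell_{r_k}+\mathbb R\mathbf 1$, where $\mathbf 1:=(1,1,\dots)$.

Suppose that (5) holds, and pass to a common subsequence of this kind. Let $r_k$ be the largest exponent with $k\in J$, and let $r$ be the second largest. Then $\ell_{r_k}\subset\ell_r+\mathbb R\mathbf 1$, which is false. Cofinite domains cannot take part in (5), by Lemma 10(a). ∎

The assumption on the exponents cannot be dropped. By Lemma 10(b), two copies of $\{z\in L^r[0,1]\mid z\ge-1\}$ are resonant, although $0$ is a quasi-interior point of this set.

We turn to the convex optimization problem
$$(\mathcal P)\qquad\inf\{f_1(x)\mid f_k(x)\le0,\ k=2,\dots,p\}.$$
A closed convex constraint $x\in D$ is included by taking $f_k=\mathrm I_D-1$.

**Corollary 14.** *Let $f_k\in\Gamma_0(X)$ and $\operatorname{dom}f_k=x_0+A_k^{-1}(C_k)$, where $A$ is a position and $(C_k)$ satisfies* (d). *Suppose that some $\hat x\in\operatorname{dom}f_1$ satisfies $f_k(\hat x)<0$ for all $k\ge2$. Then a feasible point $\bar x\in\operatorname{dom}f_1$ is optimal for $(\mathcal P)$ if and only if there are a possibly empty set $I\subset\{k\ge2\mid f_k(\bar x)=0\}$ and scalars $\lambda_k>0$, $k\in I$, such that*
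$$0\in\partial f_1(\bar x)+\sum_{k\in I}\lambda_k\partial f_k(\bar x)+\sum_{k=2}^p\mathrm N_{\operatorname{dom}f_k}(\bar x).$$

*Proof.* Sufficiency follows from the subgradient inequalities. If $\bar x$ is optimal, it minimizes $\max\{f_1-f_1(\bar x),f_2,\dots,f_p\}$. By (1), the origin is a convex combination of subgradients of active functions, with weights $\alpha_k$, plus normals to the domains. If $\alpha_1=0$, evaluation at $\hat x-\bar x$ gives $0\le\sum_{k\ge2}\alpha_kf_k(\hat x)<0$. So $\alpha_1>0$. Divide by $\alpha_1$, and absorb the normal to $\operatorname{dom}f_1$ into $\partial f_1(\bar x)$. ∎

*Example 1.* Let $(\xi_n)$ be independent standard Gaussian variables, and let $1<r<\infty$ with $r\ne2$. The operator $Mu:=(\mathbb E[u\xi_n])_n$ maps $L^r$ onto $\ell_2$, since its adjoint is a multiple of an isometry. Given $u_0\in L^r$ with $u_0>0$ almost surely, consider
$$\min\{\|u\|_r^r\mid u\ge0,\ Mu=Mu_0\}.$$
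Neither constraint set is cofinite. Corollary 13 nevertheless applies to $C_1=L^r_+-u_0$ and $C_2=\{0\}\subset\ell_2$. By (3), the solution has the form
$$\bar u=\Big(\max\Big\{\sum_n\lambda_n\xi_n,\,0\Big\}\Big)^{1/(r-1)}\quad\text{for some }\lambda\in\ell_2.$$
Thus the strict positivity condition of [4] remains sufficient for these infinitely many moment constraints.

## 6. Qualification conditions on the functions at the reference point

Proposition 6(a) shows that no assumption on the functions can compensate for resonance. Condition (6), however, can be replaced by such assumptions, as the polyhedral case shows. We now determine all of them for (1) and (4) at a prescribed point.

Write $N_k:=\mathrm N_{C_k}(0)$. We say that $\varphi_k$ has the *hyperplane property* if, for every $u\in N_k$,

$$\partial(\varphi_k+\mathrm I_{\ker u})(0)=\partial\varphi_k(0)+\mathbb Ru,\qquad\mathrm N_{C_k\cap\ker u}(0)=N_k+\mathbb Ru.\tag{14}$$

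This holds when $0\in\operatorname{qri}C_k$, since then $C_k\subset\ker u$. It also holds for polyhedral functions on $\mathbb R^n$ [19, Theorem 23.8]. We define
$$F_k:=\{z\in C_k\mid u(z)=0\text{ for all }u\in N_k\},$$
which is a domain with generator $S_k\cap F_k$.

**Lemma 15.** *Suppose that every $\varphi_k$ has the hyperplane property. Then every nonempty convex cone $M\subset\prod_kN_k$ contains an element $u$ such that all the elements of $M$ vanish on $\prod_k(C_k\cap\ker u_k)$. In particular, $F_k=C_k\cap\ker\bar u_k$ for some $\bar u_k\in N_k$, and $0\in\operatorname{qri}F_k$.*

*Proof.* If some $u'\in M$ does not vanish on the product associated with $u$, then $u+u'$ gives a strictly smaller product. It therefore suffices to exclude, for each $k$, a strictly decreasing sequence of sets $C_k\cap\ker w_n$ with $w_n\in N_k$ and $\|w_n\|\le1$.

Given such a sequence, put $w:=\sum_n4^{-n}w_n$ and $w':=\sum_n2^{-n}w_n$. Both lie in $N_k$, and $w'$ vanishes on $C_k\cap\ker w$. By (14), $-w'\in N_k+\mathbb Rw$. Hence $|w'|\le t|w|$ on $C_k$ for some $t\ge0$. For $z\in C_k\cap\ker w_{n-1}$ with $w_n(z)\ne0$, we get
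$$0<|w(z)|\le2^{-n}|w'(z)|\le2^{-n}t|w(z)|.$$
This is impossible for large $n$.

Taking $M=\prod_kN_k$ yields $\bar u$. By (14), $\mathrm N_{F_k}(0)=N_k+\mathbb R\bar u_k\subset F_k^\perp$, so $0\in\operatorname{qri}F_k$. ∎

**Theorem 16.** *Let $\varphi_k\in\Gamma_0(X_k)$, $k\in T$, be finite at $0$. The functions $f_k:=\varphi_k\circ A_k+c_k$ satisfy both* (1) *and* (4) *at $x=0$, for every position $A$ and all constants $c_k\in\mathbb R$, if and only if one of the following holds:*

(a) *$0\in\operatorname{qi}C_k$ for all $k$ but at most one, and $(C_k)$ is not resonant.*

(b) *Every $\varphi_k$ has the hyperplane property, and $(F_k)$ is not resonant.*

*Proof.* Condition (a) is sufficient by Theorem 7 and Proposition 5.

Under (b), we use one step of facial reduction in the sense of [6]. Fix a position, and apply Lemma 15 to
$$M:=\Big\{u\in\prod_kN_k\ \Big|\ A^*u=0\Big\}.$$
For the resulting element $u$, put $G_k:=C_k\cap\ker u_k$ and $\tilde\varphi_k:=\varphi_k+\mathrm I_{\ker u_k}$. If $x\in\operatorname{dom}f$, the nonpositive numbers $u_k(A_kx)$ have sum zero, so they all vanish. Replacing $\varphi_k$ by $\tilde\varphi_k$ thus changes neither $f$ nor $T(0)$.

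The domains $G_k$ satisfy (8). Indeed, let $u'\in\prod_k\mathrm N_{G_k}(0)$ and $A^*u'=0$. By (14), $u'+tu\in M$ for large $t$, and so $u'$ vanishes on $\prod_kG_k$.

It follows that $\operatorname{cone}(\prod_kG_k-A(X))$ is a closed linear subspace. Otherwise, Proposition 4 would apply to the $G_k$, with generators $S_k\cap\ker u_k$. Since $F_k\subset G_k$ and $0\in\operatorname{qri}F_k$, the resulting sequences would be singular for the $F_k$ by Lemma 2(b). Then $(F_k)$ would be resonant.

By Proposition 5 and (7), every $x^*\in\partial f(0)$ has the form $A^*y$, where
$$y_k\in\lambda_k\partial\tilde\varphi_k(0)\ \text{ if }\lambda_k>0,\qquad y_k\in\mathrm N_{G_k}(0)\ \text{ if }\lambda_k=0,$$
for some convex weights $\lambda_k$ supported in $T(0)$. Every $x^*\in\mathrm N_{\operatorname{dom}f}(0)$ has the same form with all $\lambda_k=0$. For large $t$, (14) places $y_k+tu_k$ in $\lambda_k\partial\varphi_k(0)$ or in $N_k$, respectively. Since $A^*(y+tu)=x^*$, both (1) and (4) hold at $0$.

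We now prove necessity. If at most one cone $N_k$ is nonzero, Proposition 6(a) gives (a). Suppose that at least two of them are nonzero.

Let $i\in T$ and $u_i\in N_i\setminus\{0\}$. Choose $j\ne i$ and $u_j\in N_j\setminus\{0\}$. Take the position (11), with constants such that $T(0)=\{i\}$. Then $A_i(\operatorname{dom}f)\subset\ker u_i$. Hence $A_i^*y\in\partial f(0)$ for every $y\in\partial(\varphi_i+\mathrm I_{\ker u_i})(0)$.

By (1) and (7), $A_i^*y=A^*y'$ for some $y'\in P^*$ with $y_i'\in\partial\varphi_i(0)$. The kernel of $A^*$ is spanned by the functional defining (11), so $y-y_i'\in\mathbb Ru_i$. This proves the nontrivial inclusion in the first identity of (14). The second identity follows in the same way from (4). Thus every $\varphi_k$ has the hyperplane property.

Take $\bar u$ from Lemma 15. We may suppose that $\bar u_k\ne0$ whenever $N_k\ne\{0\}$: if $\bar u_k=0$, then $F_k=C_k$, and any element of $N_k$ can be used. For these indices choose $\zeta_k\in X_k$ with $\bar u_k(\zeta_k)=1$, and put $\zeta_k:=0$ for the others.

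Suppose that $(F_k)$ is resonant. Then assertion (c) of Theorem 7 fails for $(F_k)$ in some position, where (8) holds because $0\in\operatorname{qri}F_k$. Proposition 4 and Lemma 2(b) give singular sequences for the $F_k$ that satisfy (5) and vanish at the $\zeta_k$. From them, form $v^m$, $z_m$, and $Z$ as in the proof of Proposition 6.

If $\bar u_j\ne0$, regard $\zeta_j$ as an element of $P$. The map $z\mapsto z-\bar u(z)\zeta_j$ takes $P$ into $\ker\bar u$, preserves every $v^m$, and changes only the $j$th coordinate. There are at least two such indices $j$. Therefore $Z\cap\ker\bar u$ still projects onto every factor, and the $z_m$ may be taken in $\ker\bar u$.

With these choices, the construction of Proposition 6(a) gives a position with $A(X)\subset\ker\bar u$. In this position,
$$\operatorname{dom}f=A^{-1}\Big(\prod_kC_k\Big)=A^{-1}\Big(\prod_kF_k\Big).$$
The functional $s$ of that construction belongs to $\mathrm N_{\operatorname{dom}f}(0)\setminus A^*(P^*)$, which contradicts (4). Hence $(F_k)$ is not resonant, and (b) holds. ∎
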